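# How Many Instances Can Beat the Instance-Wise Rate in Logistic Bandits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abeille, Faury and Calauzènes (2021) proved that every Logistic Bandit instance on the unit sphere has a neighbor with regret of order $d\sqrt{T/\kappa_\star}$. That neighbor changes with the horizon, so their bound does not say how many *fixed* instances can do better. We answer this question. For $0<\alpha<1/2$, a set of instances can be learned with regret $O(T^\alpha)$ if and only if it splits into countably many pieces on which the best arm is a $(1-\alpha)$-Hölder function of the parameter's norm. The instances on which a policy has regret $o(\sqrt T)$ form a set of Hausdorff dimension at most **two**, whatever $d$, and this value is attained for every $d\ge3$. Every set of dimension $s>2$ contains an instance with regret of order at least $s\sqrt{T/((1+\|\theta\|)\kappa_\star)}$ at infinitely many horizons, which is tight up to a universal constant. The proof relies on a finite-horizon lower-bound for arbitrary parameter sets that is linear in their local entropy.

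## 1 INTRODUCTION

**Motivation.** In the Logistic Bandit, the long-term regret depends on the slope $1/\kappa_\star$ of the reward at the best arm. Abeille et al. (2021) gave an algorithm with leading term $\tilde O(d\sqrt{T/\kappa_\star})$. They established its instance-wise optimality through a *local minimax* bound: given a policy, a large horizon and a nominal instance, some nearby instance has regret of this order.

**Exceptional Instances.** An agent faces one instance, which does not move with the horizon. Some fixed instances escape the lower-bound, since a policy that always plays the same arm has no regret along a whole ray. How large can the set of such exceptions be? Equivalently, how much must one know about the parameter in advance to beat $\sqrt T$?

**Recent Work.** Later papers improved the computational cost and norm dependence of the upper-bound (Faury et al., 2022; Lee et al., 2024) and proved lower-bounds for simple regret (Liu et al., 2026). These lower-bounds also tune their hard instances to the horizon. We know of no previous description of the exceptional instances, for logistic or linear rewards.

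**Contributions.** We **(1)** characterize the sets of instances that can be learned with regret $O(T^\alpha)$ for $0<\alpha<1/2$. We **(2)** compute their largest dimension, which is $1/(1-\alpha)$ for all $d\geq3$. We **(3)** extend the local lower-bound from hypercubes to arbitrary packings, keeping a linear dependence on their entropy. From this we **(4)** deduce a jump: the best constant in front of $\sqrt T$ is zero up to dimension two, and proportional to the dimension beyond it.

## 2 PRELIMINARIES

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, and $\dim_H\le\dim_P$ for the Hausdorff and packing dimensions. A countable union of sets of upper box dimension at most $s$ has packing dimension at most $s$ (Falconer, 2003, Chapter 3). Numerical constants are not optimized.

### 2.1 Setting

Let $d\ge2$, and let the arm-set be the unit sphere or the unit ball of $\mathbb R^d$. Playing $x_t$ yields a Bernoulli reward $y_t$ with mean $\mu(x_t^\top\theta)$, where $\mu(z)=(1+e^{-z})^{-1}$.

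An *instance* is a vector $\theta=ru$ with $r>0$ and $\|u\|=1$. Its best arm is $u$. Define
$$\Delta_\theta(x)=\mu(r)-\mu(x^\top\theta),\qquad \kappa_\star(\theta)=1/\dot\mu(r),\qquad \bar\kappa(\theta)=(1+r)\kappa_\star(\theta).$$
The factor $1+r$ makes our constants independent of the norm.

A *policy* $\pi=(\pi_T)_{T\ge1}$ may be randomized and may depend on the horizon. It is *anytime* if $\pi_T$ does not depend on $T$. Its regret and its asymptotic constant are
$$R_\theta(T)=\mathbb E_\theta^{\pi_T}\sum_{t=1}^T\Delta_\theta(x_t),\qquad \ell_\pi(\theta)=\limsup_{T\to\infty}\frac{R_\theta(T)}{\sqrt{T/\bar\kappa(\theta)}}.$$
In statements such as $R_\theta(T)=O(T^\alpha)$, the constant may depend on $\theta$.

Our lower-bounds hold for all policies on the ball. Our upper-bounds use anytime policies on the sphere and need no bound on $\|\theta\|$. All results therefore hold for both arm-sets and both kinds of policies.

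### 2.2 Related Work

**Regret Lower-Bounds.** The closest result is Theorem 2 of Abeille et al. (2021), which uses a hypercube of perturbations. For linear rewards, Rusmevichientong and Tsitsiklis (2010) and Chen et al. (2024) obtain $d\sqrt T$ from Gaussian or truncated Gaussian priors. All three arguments use the product structure or symmetry of the prior. Banerjee et al. (2023) compare two instances at distance $T^{-1/4}$ to show that uniformly good policies explore every direction. Our two-point bound works at the same scale, and also tracks the difference of norms.

**Informative Optimal Arms.** Greedy play can succeed when the reward of each arm reveals a scalar parameter (Mersereau et al., 2009; Broder and Rusmevichientong, 2012). Atan et al. (2018) treat finitely many arms with Hölder-invertible means. One of our routines adapts this idea. Theorem 1 shows that, on the sphere, it accounts for every polynomial improvement on $\sqrt T$.

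**Superefficiency.** The analogous question in estimation goes back to Hodges and Le Cam (see Le Cam, 1953), and our selection step is Hodges' device. In regular scalar models, an estimator can beat the parametric rate at only countably many points (Vovk, 2009).

### 2.3 Outline

Section 3 describes the policy behind our upper-bounds. Section 4 states the results and Section 5 explains them. Complete proofs are in the appendix.

## 3 ALGORITHM

### 3.1 Spirals

**Definition (Spiral).** A *$\gamma$-spiral* with constant $L$ is a set $\{r\varphi(r):r\in F\}$, where $F\subset(0,\infty)$ is compact and non-empty, and $\varphi$ maps $F$ to the unit sphere with
$$\|\varphi(r)-\varphi(r')\|\le L|r-r'|^\gamma .$$

On a spiral, the optimal reward $\mu(r)$ determines the optimal arm. Equivalently, $\kappa_\star$ does.

### 3.2 Algorithm

The policy takes as input a finite or infinite *list* $A_1,A_2,\dots$. Each entry is a linear subspace or a $\gamma$-spiral with $\gamma\in(1/2,1)$. Exponents may differ between entries.

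It runs in epochs of lengths $n=1,2,4,\dots$. Each epoch ignores earlier data and stops when its rounds are used up. Arms are arbitrary when $n\le2$ or when a step is undefined. Let $\delta_n=1/\log n$.

> **Algorithm 1 (one epoch of length $n$).**
>
> *(Pilot)* Play each coordinate vector $\lceil\log^4n\rceil$ times. Apply $\mu^{-1}$ to the empirical means to get $\tilde\theta$.
>
> *(Selection)* Select the first entry within distance $\delta_n$ of $\tilde\theta$. If there is none, select the subspace $\mathbb R^d$. Run the matching routine.
>
> *(Spiral routine)* Let $J$ be the set of points of $F$ within $\delta_n$ of $\|\tilde\theta\|$, and pick $\hat r_0\in J$. In stage $i=1,2,\dots$, play $\varphi(\hat r_{i-1})$ for $2^i$ rounds, with average reward $\bar y_i$. Let $\hat r_i$ minimize $|\mu(\rho)-\bar y_i|$ over $\rho\in J$.
>
> *(Subspace routine)* Replace $\tilde\theta$ by its projection on the subspace, and let $\tilde r=\|\tilde\theta\|$. Complete $v_0=\tilde\theta/\tilde r$ into an orthonormal basis $v_0,\dots,v_k$ of the subspace. Play each $v_i$ for $N=\big\lceil\frac{1+\tilde r}{\tilde r}\sqrt{n/\bar\kappa(\tilde\theta)}\big\rceil$ rounds, with average reward $\bar y_i$. Let $\hat z_i$ minimize $|\mu(z)-\bar y_i|$ over $|z-v_i^\top\tilde\theta|\le\delta_n$. Commit to the direction of $\hat\theta=\sum_i\hat z_iv_i$.

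**Proposition 1.** *Algorithm 1 satisfies the following at each instance $\theta=ru$.*

1. *If the first entry containing $\theta$ is a $\gamma$-spiral with constant $L$, then*
$$\limsup_{T\to\infty}\frac{R_\theta(T)}{(T/\kappa_\star(\theta))^{1-\gamma}}\le C_\gamma\, rL^2,$$
*where $C_\gamma$ depends only on $\gamma$.*
2. *If that entry is a subspace of dimension $k+1$, then $\ell_\pi(\theta)\le10k$.*
3. *If $\theta$ is outside the closure of $\bigcup_jA_j$, then $\ell_\pi(\theta)\le10(d-1)$.*

Appendix B gives the proof.

## 4 MAIN RESULTS

**Which Sets Are Easy.** Spirals describe all the sets on which $\sqrt T$ can be improved polynomially.

**Theorem 1 (Characterization).** *Let $\alpha\in(0,1/2)$ and let $A$ be any set of instances. The following are equivalent.*

1. *Some policy has $R_\theta(T)=O(T^\alpha)$ for every $\theta\in A$.*
2. *$A$ is covered by countably many $(1-\alpha)$-spirals.*

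*Moreover, for every policy, the set $\{\ell_\pi<1/600\}$ is covered by countably many $\frac12$-spirals.*

See Appendix C.1. A spiral has at most one point of each norm. So for each value of $\kappa_\star$, a policy has regret $o(\sqrt T)$ at only countably many instances.

**How Large They Are.** For $\alpha\in(0,1/2]$, let
$$s_d(\alpha)=\min\Big\{\frac1{1-\alpha},\,1+(d-1)\alpha\Big\}=\begin{cases}1+\alpha&\text{if }d=2,\\ 1/(1-\alpha)&\text{if }d\ge3.\end{cases}$$

**Theorem 2 (Dimension of the Exceptional Set).** *Let $\alpha\in(0,1/2]$.*

1. *Every policy satisfies $\dim_P\{\theta:R_\theta(T)=o(T^\alpha)\}\le s_d(\alpha)$. For $\alpha<1/2$, the same holds with $O(T^\alpha)$.*
2. *Some anytime policy has $R_\theta(T)=o(T^\alpha)$ on a compact set of Hausdorff dimension $s_d(\alpha)$, and also has $\ell_\pi(\theta)\le10(d-1)$ at every instance.*

See Appendix D.1. The *critical dimension* $s_d(1/2)$ equals $2$ for all $d\ge3$, and $3/2$ in the plane.

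**Remark (No surfaces).** The set where the regret is $o(\sqrt T)$ never contains a topological disc. Indeed, a continuous function on a disc, here the norm, has an uncountable level set.

**A Local Lower-Bound for Arbitrary Sets.** Fix a nominal instance $\theta_0=r_0u_0$. Write $\kappa_0=\kappa_\star(\theta_0)$, $\bar\kappa_0=\bar\kappa(\theta_0)$, $q=\sqrt{1+r_0}$ and $h_0=r_0/(4q^3)$. For $\theta=ru$ and $\theta'=r'u'$, define
$$D_0(\theta,\theta')=\max\big\{|r-r'|,\ qr_0\|u-u'\|^2\big\},\qquad Q(\theta_0,h)=\{\theta:D_0(\theta,\theta_0)\le h\}.$$
We call $Q(\theta_0,h)$ a *cell* of size $h$. A *packing* of this cell is a finite subset whose distinct points satisfy $D_0\ge h/8$.

**Theorem 3 (Local Entropy Lower-Bound).** *Let $h\le h_0$, let $\Xi$ be a packing of $Q(\theta_0,h)$, and set $\tau=h\sqrt{T/\kappa_0}$. If $256\le\tau\le\frac1{21}\log|\Xi|$, then every policy satisfies*
$$\frac1{|\Xi|}\sum_{\theta\in\Xi}R_\theta(T)>\frac{\tau}{800}\sqrt{\frac T{\bar\kappa_0}}.$$

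See Appendix C.2. At the largest allowed horizon, the bound is of order $\log|\Xi|\sqrt{T/\bar\kappa_0}$, with no structure required of $\Xi$. The usual application of Fano's inequality, through pairwise divergences, gives only $\sqrt{\log|\Xi|}$ in place of $\log|\Xi|$.

In high dimension, it follows that almost all the neighbors of $\theta_0$ are hard.

**Corollary 1.** *Let $\tau=(d-1)/84\geq256$, $T\ge\tau^2\kappa_0/h_0^2$ and $h=\tau\sqrt{\kappa_0/T}$. Draw $\theta$ uniformly from the spherical cap $Q(\theta_0,h)\cap\{\|\theta\|=r_0\}$. For every policy, $R_\theta(T)>\frac\tau{800}\sqrt{T/\bar\kappa_0}$ with probability at least $1-2^{1-d}$.*

**The Regret Constant Measures Dimension.** The best constant that can be guaranteed on some set of dimension $s$ is
$$\ell^\star(s)=\inf_\pi\ \inf_{A:\,\dim_HA\ge s}\ \sup_{\theta\in A}\ell_\pi(\theta).$$

**Theorem 4 (Phase Transition).** *There is a universal constant $c>0$ such that*
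$$\ell^\star(s)=0\quad\text{if }0<s\le s_d(1/2),\qquad\quad cs\le\ell^\star(s)\le10s\quad\text{if }s_d(1/2)<s\le d .$$
*In particular, every policy has $\ell_\pi(\theta)\ge cd/2$ for Lebesgue-almost every $\theta$.*

See Appendix D.2. The lower-bound applies to any form of prior knowledge. For example, the $p\times p$ matrices of rank $k$ form a set of dimension $k(2p-k)\ge kp$. For $p\ge2$, every policy therefore has a fixed rank-$k$ instance with $\ell_\pi\geq ckp/2$.

## 5 HIGH LEVEL IDEAS

### 5.1 Key Arguments behind Theorems 1 and 2

We ignore the dependence on $r$ in this informal discussion. By playing near the best arm, a policy learns $r$ to precision $T^{-1/2}$ at no cost. To beat $\sqrt T$, it needs $u$ only to a precision slightly better than $T^{-1/4}$. It thus receives twice as many digits of $r$ as it needs for each coordinate of $u$. On a suitable set, the digits of $r$ encode two coordinates of $u$. This is the source of the critical dimension.

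Conversely, take two instances whose norms differ by $h$. A policy with regret well below $\sqrt T$ explores too little to separate them before time $T\approx h^{-2}$. It loses about $T\|u-u'\|^2$ on one of them. Regret $T^\alpha$ therefore forces $\|u-u'\|\lesssim h^{1-\alpha}$.

### 5.2 Key Arguments behind Theorems 3 and 4

The information carried by a reward is at most its covariance with the resulting update of the posterior mean, measured along the arm played. These updates are orthogonal, and their total squared length is at most the prior variance. Cauchy–Schwarz then gives
$$\text{information}\ \lesssim\ \sqrt{\text{exploration}\times\text{prior variance}}.$$
Pairwise divergences give the same product without the square root. In a cell, the bound improves from $\tau^2$ to $\tau$.

A policy with asymptotic constant $\lambda\geq1$ can therefore serve only $e^{O(\lambda)}$ separated instances per cell. Applying this at every scale bounds the dimension by $O(\lambda)$.

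## 6 CONCLUSION

The instance-wise rate is a lower-bound at almost every fixed instance. Its order in $T$ can be beaten on sets of dimension two, and on no set of larger dimension. Polynomial improvements occur exactly when the optimal reward encodes the optimal arm, up to countably many alternatives.

**Limitations.** Our statements about fixed instances use an upper limit in $T$, so those lower-bounds hold at infinitely many horizons. The guarantees of Algorithm 1 are not uniform in $\theta$. For regret $o(\sqrt T)$ we determine the largest dimension, but we do not give an exact characterization like that of Theorem 1.

**Richer Feedback.** If playing optimally reveals $m$ numbers, as with multinomial rewards, the digit count above suggests a critical dimension of $2m$ for large $d$. We have not proved this.

## References

- M. Abeille, L. Faury, C. Calauzènes (2021). Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*.
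- R. J. Adler (1977). Hausdorff dimension and Gaussian fields. *Annals of Probability*.
- G. Aminian, H. Arjmandi, A. Gohari, M. Nasiri-Kenari, U. Mitra (2015). Capacity of diffusion-based molecular communication networks over LTI-Poisson channels. *IEEE Trans. Molecular, Biological and Multi-Scale Communications*.
- O. Atan, C. Tekin, M. van der Schaar (2018). Global bandits. *IEEE Trans. Neural Networks and Learning Systems*.
- D. Banerjee, A. Ghosh, S. R. Chowdhury, A. Gopalan (2023). Exploration in linear bandits with rich action sets and its implications for inference. *AISTATS*.
- J. Broder, P. Rusmevichientong (2012). Dynamic pricing under a general parametric choice model. *Operations Research*.
- F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu (2024). Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117.
- R. Eldan (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*.
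- K. Falconer (2003). *Fractal Geometry*, 2nd ed. Wiley.
- L. Faury, M. Abeille, K.-S. Jun, C. Calauzènes (2022). Jointly efficient and optimal algorithms for logistic bandits. *AISTATS*.
- J.-P. Kahane (1985). *Some Random Series of Functions*, 2nd ed. Cambridge University Press.
- L. Le Cam (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.*
- J. Lee, S.-Y. Yun, K.-S. Jun (2024). A unified confidence sequence for generalized linear models, with applications to bandits. *NeurIPS*.
- S. Liu, A. Bakhtiari, A. Ayoub, B. Hao, C. Szepesvári (2026). Learning what to recommend: minimax optimal simple regret in logistic bandits. arXiv:2601.21167.
- A. Mersereau, P. Rusmevichientong, J. Tsitsiklis (2009). A structured multiarmed bandit problem and the greedy policy. *IEEE Trans. Automatic Control*.
- P. Rusmevichientong, J. Tsitsiklis (2010). Linearly parameterized bandits. *Mathematics of Operations Research*.
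- V. Vovk (2009). Superefficiency from the vantage point of computability. *Statistical Science*.

---

## ORGANIZATION OF THE APPENDIX

Appendix A collects elementary inequalities. Appendix B proves Proposition 1. Appendix C proves Theorems 1 and 3 and Corollary 1. Appendix D proves Theorems 2 and 4.

## A NOTATIONS AND FIRST INEQUALITIES

Since $|\ddot\mu|\le\dot\mu$, we have $\dot\mu(z')\le e^{|z-z'|}\dot\mu(z)$. The Bernoulli relative entropy satisfies
$$\mathrm{kl}(\mu(z),\mu(z'))=\int_z^{z'}(z'-v)\dot\mu(v)\,dv\le\tfrac12e^{|z-z'|}\dot\mu(z)(z-z')^2.\tag{1}$$
Versions of (a)–(c) below appear in Abeille et al. (2021).

**Lemma 1.** *Let $\theta=ru$, $\kappa=\kappa_\star(\theta)$ and $\|x\|\le1$. Then:*

- *(a) $\Delta_\theta(x)\ge\frac r{2\kappa}\|x-u\|^2$;*
- *(b) $\dot\mu(x^\top\theta)\|x-u\|^2\le\frac{4(1+r)}r\Delta_\theta(x)$;*
- *(c) $\dot\mu(x^\top\theta)\le1/\kappa+\Delta_\theta(x)$;*
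- *(d) if $\|x\|=1$, then $\Delta_\theta(x)\le ge^g/\kappa$, where $g=\frac r2\|x-u\|^2$.*

*Proof.* Let $z=x^\top\theta$ and $g=r-z\le2r$. Then $g\ge\frac r2\|x-u\|^2$, with equality for unit $x$. Also $\Delta_\theta(x)=\int_z^r\dot\mu$.

For (a), use $\dot\mu\ge1/\kappa$ on $[-r,r]$. For (b), use $\int_z^r\dot\mu\ge\dot\mu(z)(1-e^{-g})\ge\dot\mu(z)g/(1+2r)$. For (c), integrate $|\ddot\mu|\le\dot\mu$ over $[z,r]$. For (d), use $\dot\mu\le e^g/\kappa$ on $[z,r]$. ∎

From now on, $\bar x$ and $\bar y$ are the average arm and reward over $T$ rounds, and $\nu=T/\kappa_0$. Thus $\sqrt{T/\bar\kappa_0}=\sqrt\nu/q$.

**Lemma 2.** *Let $h\le h_0$ and $\theta=ru\in Q(\theta_0,h)$. Then $h\le\frac14\min(1,r_0)$, $\bar\kappa(\theta)\ge\bar\kappa_0/2$, and*
$$\|\theta-\theta_0\|^2\le\frac{3r_0h}{2q}\le\frac38,\qquad|u_0^\top(\theta-\theta_0)|\le2h,\tag{2}$$
$$R_\theta(T)\ge\frac{r_0\nu}4\,\mathbb E_\theta\|\bar x-u\|^2.\tag{3}$$

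*Proof.* The bound on $h$ follows from $q^3\geq\max(1,r_0)$. Hence $r/r_0\in[\frac34,\frac54]$ and $\kappa_\star(\theta)/\kappa_0\in[e^{-1/4},e^{1/4}]$. Since $\frac34e^{-1/4}>\frac12$, we get $\bar\kappa(\theta)\ge\bar\kappa_0/2$ and $r/\kappa_\star(\theta)\ge r_0/(2\kappa_0)$. Lemma 1(a) and convexity then give (3).

For (2), use $h\le r_0/(4q^3)$ and $\|u-u_0\|^2\le h/(qr_0)$ in the identities
$$\|\theta-\theta_0\|^2=(r-r_0)^2+rr_0\|u-u_0\|^2,\qquad u_0^\top(\theta-\theta_0)=r-r_0-\tfrac r2\|u-u_0\|^2.\qquad∎$$

## B REGRET UPPER-BOUNDS

We prove Proposition 1. Fix $\theta=ru$, and write $\kappa=\kappa_\star(\theta)$ and $\bar\kappa=\bar\kappa(\theta)$. The epoch length $n$ is taken large, depending on $\theta$ and the list. The finitely many earlier epochs cost $O(1)$.

### B.1 Pilot and Selection

By Hoeffding's inequality, the event $E=\{\|\tilde\theta-\theta\|\le\delta_n\}$ fails with probability at most
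$$2d\exp\big(-2\dot\mu(r+1)^2\log^2n/d\big)=o(1/n).$$
Pilots and failures of $E$ therefore cost $O(\log^5T)$ in total.

Suppose that $A_j$ is the first entry containing $\theta$. The earlier entries are closed and finite in number, so they lie at positive distance from $\theta$. Hence $A_j$ is selected on $E$ for large $n$. Likewise, $\mathbb R^d$ is selected if $\theta$ is outside the closure of the union.

Below we condition on a pilot in $E$. All $o(1)$ terms are uniform over such pilots.

### B.2 The Spiral Routine

Here $r\in J$, so $Z_i=|\hat r_i-r|\le2\delta_n$. Let $\Delta_i$ be the gap of the arm played in stage $i$. By Lemma 1(d), and because $2\gamma>1$, for large $n$ we have
$$\Delta_i\le rL^2Z_{i-1}^{2\gamma}/\kappa\le Z_{i-1}/(12\kappa).\tag{4}$$

Write $\bar y_i=\mu(r)-\Delta_i+\xi_i$. By Lemma 1(c), each reward has conditional variance at most $2/\kappa$. So $\mathbb E\xi_i^2\le2/(\kappa2^i)$.

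Between $r$ and $\hat r_i$ we have $\dot\mu\ge2/(3\kappa)$. Since $r\in J$, we also have $|\mu(\hat r_i)-\mu(r)|\le2|\bar y_i-\mu(r)|$. Therefore
$$Z_i\le3\kappa|\bar y_i-\mu(r)|\le3\kappa|\xi_i|+Z_{i-1}/4.$$
Minkowski's inequality and induction give $(\mathbb EZ_i^2)^{1/2}\le7\sqrt{\kappa/2^i}$, because $Z_0\le1$ and $3\sqrt2+7\sqrt2/4<7$.

By (4) and Jensen's inequality, the expected cost of stage $i$ is at most
$$2^i\,\frac{rL^2}\kappa\Big(\frac{98\kappa}{2^i}\Big)^\gamma\le98\,rL^2\Big(\frac{2^i}\kappa\Big)^{1-\gamma}.$$
Only stages with $2^i\le2n$ are started, and only epochs with $n\le T$ start by round $T$. Summing the two geometric series proves part 1.

### B.3 The Subspace Routine

The subspace contains $\theta$, so projection preserves $\|\tilde\theta-\theta\|\le\delta_n$. Let $z_i=v_i^\top\theta$. Then $z_0=r+o(1)$, $z_i=o(1)$ for $i\ge1$, and $N=(1+o(1))\frac{1+r}r\sqrt{n/\bar\kappa}$.

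Since $\mu(r)-\frac12\le\min(\frac r4,\frac12)$, exploration costs
$$N\big(k(\mu(r)-\tfrac12)+o(1)\big)\le\big(\tfrac34k+o(1)\big)\sqrt{n/\bar\kappa}.$$

The interval defining $\hat z_i$ contains $z_i$, so $|\mu(\hat z_i)-\mu(z_i)|\le|\bar y_i-\mu(z_i)|$. The interval has length $2\delta_n$, whence
$$\mathbb E(\hat z_i-z_i)^2\le\frac{1+o(1)}{N\dot\mu(z_i)},\qquad\|\hat\theta-\theta\|\le2\sqrt d\,\delta_n .$$

Let $P$ be the projection on $u^\perp$, and let $\hat u=\hat\theta/\|\hat\theta\|$. Then $\|\hat u-u\|=(1+o(1))\|P(\hat\theta-\theta)\|/r$. We have $\|Pv_0\|=o(1)$ and $\dot\mu(z_i)=\frac14+o(1)$ for $i\ge1$. Minkowski's inequality therefore gives
$$\mathbb E\|\hat u-u\|^2\le\frac{4k+o(1)}{Nr^2}.$$
By Lemma 1(d), committing costs at most $(2k+o(1))\,n/(\kappa rN)=(2k+o(1))\sqrt{n/\bar\kappa}$.

Summing over epochs gives $\ell_\pi(\theta)\le\frac{11}4(2+\sqrt2)k\le10k$. This proves part 2, and part 3 is the case $k=d-1$. ∎

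## C REGRET LOWER-BOUNDS

### C.1 Proof of Theorem 1

**Lemma 3 (Two Points).** *Let $\theta=ru$ satisfy $0<h:=D_0(\theta,\theta_0)\le h_0$. Set $T=\lceil\kappa_0/(100h^2)\rceil$ and $M=\max\{R_{\theta_0}(T),R_\theta(T)\}$. If $M\le\frac1{400}\sqrt{T/\bar\kappa_0}$, then*
$$|r-r_0|=h\qquad\text{and}\qquad r_0\|u-u_0\|^2\le3200\,h^2M.$$

*Proof.* Let $\tau=h\sqrt\nu$. Since $h\le1/4$ and $\kappa_0\ge4$, we have $\tau\in[\frac1{10},\frac16]$. The hypothesis reads $qhM\le\tau/400$.

Writing $x=u_0+(x-u_0)$ and using (2),
$$\big(x^\top(\theta-\theta_0)\big)^2\le8h^2+\frac{3r_0h}q\|x-u_0\|^2.$$
Apply the chain rule for relative entropy, then (1), then Lemma 1(b,c) at $\theta_0$:
$$\mathrm{KL}(\mathbb P_{\theta_0},\mathbb P_\theta)\le e\big(4h^2(\nu+M)+6qhM\big)\le e\big(4\tau^2+7qhM\big)\le\tfrac12 .$$
By Pinsker's inequality, the two laws are within total variation $1/2$.

On every trajectory, $\|\bar x-u_0\|^2+\|\bar x-u\|^2\ge\frac12\|u-u_0\|^2$. Integrating against the minimum of the two laws gives
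$$\mathbb E_{\theta_0}\|\bar x-u_0\|^2+\mathbb E_\theta\|\bar x-u\|^2\ge\tfrac14\|u-u_0\|^2.$$
By (3), $r_0\|u-u_0\|^2\le32M/\nu\le3200h^2M$. Finally,
$$qr_0\|u-u_0\|^2\le\frac{32qM}\nu\le\frac{32h}{400\tau}<h.$$
So the maximum defining $D_0$ is attained by $|r-r_0|$. ∎

*Proof of Theorem 1.* Proposition 1 shows that 2 implies 1. For the other claims, let $\alpha\in(0,1/2]$. For each integer $m\geq1$, let $K_m$ be the set of instances with $1/m\le r\le m$ and
$$R_\theta(T)\le\min\Big\{mT^\alpha,\ \tfrac1{600}\sqrt{T/\bar\kappa(\theta)}\Big\}\qquad\text{for all }T\ge m.$$
These sets cover $\{\theta:R_\theta(T)=O(T^\alpha)\}$ if $\alpha<1/2$. They cover $\{\ell_\pi<1/600\}$ if $\alpha=1/2$.

Split $K_m$ into finitely many pieces of small diameter, so that distinct points $\theta_0,\theta$ of a piece always have $h\le h_0$ and $T\ge m$ in Lemma 3. The hypothesis of that lemma holds, because $\bar\kappa(\theta)\ge\bar\kappa_0/2$ and $\sqrt2/600<1/400$.

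Since $M\le mT^\alpha$ and $T\le\kappa_0/(36h^2)$, we obtain
$$\|u-u_0\|\le L_m|r-r_0|^{1-\alpha},$$
with $L_m$ depending only on $m$. On each piece, the direction is thus a $(1-\alpha)$-Hölder function of the norm. This function extends to the closure of its domain, which is compact in $(0,\infty)$. Each piece therefore lies in a $(1-\alpha)$-spiral. ∎

### C.2 Proof of Theorem 3

The next lemma combines two known devices. The first bounds mutual information by a symmetrized divergence (see Aminian et al., 2015). The second accounts for the movement of the posterior mean, as in stochastic localization (Eldan, 2020).

Let $\theta$ have a finitely supported prior, and let $\mathcal H_T$ be the full history. Put $\mathcal F_t=\sigma(x_1,y_1,\dots,y_{t-1},x_t)$, $p_t=\mathbb E[y_t\mid\mathcal F_t]$ and $w_t=p_t(1-p_t)$.

**Lemma 4 (Square-Root Information Bound).** *For every policy and every $v\in\mathbb R^d$,*
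$$I(\theta;\mathcal H_T)\le\sqrt{\mathrm{Var}(v^\top\theta)\ \mathbb E\sum_tw_t}+\sqrt{\mathbb E\|\theta-\mathbb E\theta\|^2\ \mathbb E\sum_tw_t\|x_t-v\|^2}.$$

*Proof.* Let $z_t=x_t^\top\theta$, and let $z_t'$ be an independent copy of it given $\mathcal F_t$. Each arm is conditionally independent of $\theta$ given the past. The chain rule and convexity of $\mathrm{kl}$ therefore give
$$I(\theta;\mathcal H_T)=\sum_t\mathbb E\,\mathrm{kl}(\mu(z_t),p_t)\le\sum_t\mathbb E\,\mathrm{kl}(\mu(z_t),\mu(z_t')).$$

We have $\mathrm{kl}(\mu(z),\mu(z'))+\mathrm{kl}(\mu(z'),\mu(z))=(z-z')(\mu(z)-\mu(z'))$. By symmetry, the $t$-th term on the right equals
$$\mathbb E\,\mathrm{Cov}(z_t,\mu(z_t)\mid\mathcal F_t)=\mathbb E\,\mathrm{Cov}(z_t,y_t\mid\mathcal F_t)=\mathbb E\big[(y_t-p_t)\,x_t^\top\eta_t\big],$$
where $\eta_t=\mathbb E[\theta\mid\mathcal F_t,y_t]-\mathbb E[\theta\mid\mathcal F_t]$.

The $\eta_t$ are the increments of the posterior mean, which is a martingale. By orthogonality,
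$$\sum_t\mathbb E(v^\top\eta_t)^2\le\mathrm{Var}(v^\top\theta),\qquad\sum_t\mathbb E\|\eta_t\|^2\le\mathbb E\|\theta-\mathbb E\theta\|^2.$$
Split $x_t=v+(x_t-v)$. Apply Cauchy–Schwarz to each of the two sums, using $\mathbb E[(y_t-p_t)^2\mid\mathcal F_t]=w_t$. ∎

*Proof of Theorem 3.* Let $\theta=ru$ be uniform on $\Xi$, and let $\bar R$ be the average regret. Suppose the claim fails, so that $\bar R\le h\nu/(800q)$. By Lemma 1(c),
$$\mathbb E\sum_t\dot\mu(x_t^\top\theta)\le e^{1/4}\nu+\bar R\le\tfrac32\nu.\tag{5}$$

*Step 1: the policy gains little information.* By (2), $\Xi$ has Euclidean diameter at most $2\sqrt{3/8}<\log4$. The number $\mu^{-1}(p_t)$ lies between the extreme values of $x_t^\top\theta'$ over $\theta'\in\Xi$. Hence $w_t\le4\dot\mu(x_t^\top\theta)$, and (5) gives $\mathbb E\sum_tw_t\le6\nu$.

Next, $\|x_t-u_0\|^2\le2\|x_t-u\|^2+2h/(qr_0)$ and $(1+r)/r\le4q^2/(3r_0)$. Lemma 1(b) and (5) give
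$$\mathbb E\sum_tw_t\|x_t-u_0\|^2\le\frac{128q^2}{3r_0}\bar R+\frac{12h\nu}{qr_0}\le\frac{13qh\nu}{r_0}.$$
Lemma 4 with $v=u_0$, together with (2), yields
$$I(\theta;\mathcal H_T)\le\big(\sqrt{24}+\sqrt{39/2}\big)h\sqrt\nu\le10\tau.$$

*Step 2: low regret identifies $\theta$.* By (3), $qr_0\,\mathbb E\|\bar x-u\|^2\le4h/800$. By (5) and orthogonality of the reward noise,
$$\mathbb E|\bar y-\mu(r)|\le\frac{\bar R+\sqrt{3\nu/2}}T.$$
Let $\hat r$ minimize $|\mu(\rho)-\bar y|$ over $|\rho-r_0|\le h$. Then $|\hat r-r|\le e^{1/4}\kappa_0|\bar y-\mu(r)|$, so
$$\mathbb E|\hat r-r|\le2h\Big(\frac1{800}+\frac1\tau\Big).$$

The formula for $\sqrt{D_0}$ defines a metric on $\mathbb R\times\mathbb R^d$. The point of $\Xi$ nearest to $(\hat r,\bar x)$ is therefore $\theta$ whenever $D_0((\hat r,\bar x),(r,u))<h/32$. By Markov's inequality, this decoder errs with probability at most $32(6/800+2/\tau)<1/2$.

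*Step 3.* Fano's inequality gives $\log|\Xi|\le2(10\tau+\log2)<21\tau$. This contradicts the assumption. ∎

### C.3 Proof of Corollary 1

The assumption on $T$ ensures $h\le h_0$. The directions of the cap are those with $\|u-u_0\|\le\epsilon$, where $\epsilon^2=h/(qr_0)\le1/4$.

By Theorem 3, a packing made of instances that violate the claimed bound has fewer than $e^{21\tau}=e^{(d-1)/4}$ points. Taking a maximal one, we cover all violating directions by that many caps of radius $\epsilon/\sqrt8$.

For $u$ uniform on the sphere, the distance $\|u-u_0\|$ has density proportional to $t^{d-2}(1-t^2/4)^{(d-3)/2}$. The measure of a small cap, relative to the large one, is therefore at most
$$8^{-(d-1)/2}(16/15)^{(d-3)/2}\le e^{-(d-1)}.$$
The violating fraction is at most $e^{-3(d-1)/4}\le2^{1-d}$. ∎

## D DIMENSION RESULTS

### D.1 Proof of Theorem 2

*Part 1.* By Theorem 1, it suffices to bound the upper box dimension of a $\gamma$-spiral with $\gamma=1-\alpha$. We cover it in two ways.

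- Cover $F$ by $O(\epsilon^{-1/\gamma})$ intervals of length $\epsilon^{1/\gamma}$. Over each interval, the spiral has diameter $O(\epsilon)$.
- Cover $F$ by $O(1/\epsilon)$ intervals of length $\epsilon$. Over each interval, the directions lie in a cap of radius $O(\epsilon^\gamma)$. That part of the spiral is covered by $O(\epsilon^{-(1-\gamma)(d-1)})$ sets of diameter $O(\epsilon)$.

These covers give the bounds $1/(1-\alpha)$ and $1+(d-1)\alpha$.

*Part 2.* We use the following result (Adler, 1977; Kahane, 1985, Chapter 18). Let $W:[0,1]\to\mathbb R^{d-1}$ have independent fractional Brownian coordinates of index $H\in(0,1)$, with $W(0)=0$. Almost surely, $W$ is Hölder of every order below $H$, and its graph has Hausdorff dimension $\min\{1/H,\,1+(d-1)(1-H)\}$.

Take indices $H_j\in(1-\alpha,1)$ decreasing to $1-\alpha$, and fix one such path $W_j$ for each. Consider the map
$$\Phi(t,v)=(1+t)\frac{(1,v)}{\sqrt{1+\|v\|^2}}.$$
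It is a diffeomorphism from $(-1,\infty)\times\mathbb R^{d-1}$ onto an open half-space, so it preserves Hausdorff dimension.

Let $A_j=\Phi(\epsilon_j\,\mathrm{graph}(W_j))$, with $\epsilon_j>0$ small enough that $A_j$ has diameter at most $1/j$. Each $A_j$ is a $\gamma_j$-spiral for some $\gamma_j\in(1-\alpha,H_j)$, and it contains $e_1$. The union $A$ of these sets is therefore compact, and $\dim_HA=\sup_j\dim_HA_j=s_d(\alpha)$.

Run Algorithm 1 on this list. By Proposition 1, each $\theta\in A$ has regret $O(T^{1-\gamma_j})=o(T^\alpha)$ for some $j$, and hence $\ell_\pi(\theta)=0$. Each $\theta\notin A$ has $\ell_\pi(\theta)\le10(d-1)$. ∎

### D.2 Proof of Theorem 4

**Lemma 5.** *There is a universal constant $C$ such that $\dim_P\{\ell_\pi\le\lambda\}\le C\lambda$ for every policy and every $\lambda\ge1/600$.*

*Proof.* The set is covered by the sets $K_m'$ of instances with $1/m\le r\le m$ and $R_\theta(T)\le2\lambda\sqrt{T/\bar\kappa(\theta)}$ for all $T\ge m$. Fix $m$, and put
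$$\tau_\lambda=\max(256,2400\lambda),\qquad N_\lambda=e^{21(\tau_\lambda+1)}.$$

There is a threshold $h^*>0$ with the following property. For all $\theta_0\in K_m'$ and $0<h\le h^*$, we have $h\le h_0$, and some integer $T\ge m$ gives $\tau=h\sqrt{T/\kappa_0}\in[\tau_\lambda,\tau_\lambda+1]$. At this horizon, Lemma 2 shows that every $\theta\in K_m'\cap Q(\theta_0,h)$ has
$$R_\theta(T)\le3\lambda\sqrt{T/\bar\kappa_0}\le\frac\tau{800}\sqrt{T/\bar\kappa_0}.$$
By Theorem 3, a packing contained in $K_m'\cap Q(\theta_0,h)$ has at most $N_\lambda$ points.

Take a maximal such packing. Every point of $K_m'\cap Q(\theta_0,h)$ has $D_0<h/8$ to some packing point $\theta'=r'u'$. Since $r'\sqrt{1+r'}\le(5/4)^{3/2}qr_0\le2qr_0$, that point lies in $Q(\theta',h/4)$. So $K_m'\cap Q(\theta_0,h)$ is covered by at most $N_\lambda$ cells of size $h/4$ centered in $K_m'$.

Finitely many cells of size $h^*$ centered in $K_m'$ cover $K_m'$. After $j$ iterations we have a cover by $O(N_\lambda^j)$ cells of size $h^*4^{-j}$. By (2), these have Euclidean diameter $O(2^{-j})$. The upper box dimension of $K_m'$ is thus at most $\log_2N_\lambda$, which is at most $C\lambda$ because $\lambda\ge1/600$. ∎

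*Proof of Theorem 4.* For $s\le s_d(1/2)$, Theorem 2 gives $\ell^\star(s)=0$. Now let $s>s_d(1/2)$.

For the upper-bound, run Algorithm 1 with a single subspace of dimension $\lceil s\rceil$. Proposition 1 gives $\ell^\star(s)\le10(\lceil s\rceil-1)\le10s$.

For the lower-bound, let $\dim_HA\ge s$, and suppose that $\lambda=\sup_A\ell_\pi$ is finite. If $\lambda<1/600$, Theorem 1 covers $A$ by countably many $\frac12$-spirals. Appendix D.1 then gives $\dim_HA\le s_d(1/2)$, a contradiction. So $\lambda\ge1/600$, and Lemma 5 gives $\lambda\ge s/C$. Take $c=1/C$.

Finally, the case $s=d$ shows that $\{\ell_\pi\le cd/2\}$ has Hausdorff dimension less than $d$. It is therefore Lebesgue-null. ∎
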